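\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\bc}{{\boldsymbol\chi}}
\newcommand{\vb}{\mathbf b}
\newcommand{\ve}{\mathbf e}
\newcommand{\vg}{\mathbf g}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
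\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\zz}{\mathbf z}
\newcommand{\X}{\mathbf X}
\newcommand{\G}{\mathbf G}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Trimmed Lasso and Best Subset Selection:\\ Exact Asymptotics for Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact high-dimensional asymptotics are a standard tool for convex estimators such as the Lasso. We develop them for the global minimizers of the trimmed Lasso, of best subset selection, and of nonconvex separable penalties with at most linear growth. The setting is least squares with an i.i.d.\ Gaussian design and positive noise level, where sample size, dimension and sparsity grow proportionally. We prove the following:
\begin{enumerate}
\item Under a coercivity condition, the normalized optimal value converges to an explicit variational formula of Parisi type. The estimation error of every global minimizer converges to the set of minimizers of that formula. No replica symmetry or stability condition is assumed.
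\item At a fixed level of estimation error, the trimmed Lasso and the clipped Lasso have no limiting duality gap. Hence, when both carry an additional $\ell_1$ term, a limiting gap between them forces the clipped Lasso to have two optimal error levels.
\item The simpler formula that governs convex estimators does not extend to these problems. For example, it is strictly too small for best subset selection on pure noise whenever it is positive.
\end{enumerate}
\end{abstract}

\section{Introduction}\label{sec:intro}

Integer optimization has made it practical to compute global minimizers of many nonconvex regression problems \cite{bkm}. How good these minimizers are as estimators is less clear. Simulations show that their ranking against the Lasso changes with the noise level \cite{htt}, and error bounds with unspecified constants cannot settle such comparisons. This calls for an exact description of the global minimizer.

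\subsubsection*{Context}

Consider the linear model $\y=\X\bb+\ve$ with $\X\in\R^{n\times p}$. Bertsimas, Copenhaver and Mazumder \cite{bcm} study the \emph{trimmed Lasso}
\begin{equation}\label{eqn:tl}
\min_{\vb}\ \frac12\|\y-\X\vb\|^2+\eta\|\vb\|_1+\lambda\sum_{i>k}|b_{(i)}|,
\end{equation}
where $|b_{(1)}|\geq\cdots\geq|b_{(p)}|$ and $\|\cdot\|$ is the Euclidean norm; see also \cite{gotoh}. Problem \eqref{eqn:tl} is the Lasso when $\lambda=0$. It is best subset selection when $\eta=0$ and $\lambda=\infty$. Its separable relative is the \emph{clipped Lasso}
\begin{equation}\label{eqn:cl}
\min_{\vb}\ \frac12\|\y-\X\vb\|^2+\eta\|\vb\|_1+\sum_{i}\min\{\lambda|b_i|,\mu\}.
\end{equation}
It is shown in \cite{bcm} that whether \eqref{eqn:cl} reproduces \eqref{eqn:tl} depends on the convexity in $k$ of the optimal value of \eqref{eqn:tl}. The statistical behavior of \eqref{eqn:tl} is left open there. Later work gave error bounds and recovery guarantees \cite{yun,amir}. Our subject is the limit of the optimal value and of the error.

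\subsection*{Exact asymptotics}

\subsubsection*{Convex penalties}

For Gaussian designs with $n/p\to\delta$, the limiting error is known for the Lasso \cite{bm}, for SLOPE \cite{hulu}, and for broad classes of convex estimators \cite{tah}. One route is Gordon's comparison inequality \cite{gordon}. It bounds the optimal value from below for any penalty, and convex duality makes the bound tight. This theory also shows that convex penalties can be far from statistically optimal \cite{cm}.

\subsubsection*{Nonconvex penalties}

The nonrigorous replica method gives predictions, both under replica symmetry \cite{rfg} and with that symmetry broken \cite{bereyhi}. Vilucchio et al.\ \cite{vil} prove the replica symmetric formula for nonconvex problems that satisfy a stability condition; see also \cite{lap}. Section \ref{ssec:fail} shows why that formula cannot describe \eqref{eqn:tl} in general. Gamarnik and Zadik \cite{gz} analyze exhaustive search for binary coefficients of sublinear sparsity. For least squares over the hypercube, Stojnic improved Gordon's bound by an exponential lifting \cite{stojnic1} and later proposed a multilevel version \cite{stojnic2}. To our knowledge, no limit formula has been proved for \eqref{eqn:tl} at general parameters in the proportional regime.

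\subsubsection*{Spin glasses}

The natural model for such a result is the Parisi formula \cite{guerra,talagrand,book} and its zero temperature form \cite{ac}. Its proof uses that the energy is a Gaussian process whose covariance is a convex function of the overlap between configurations. The least squares loss is not a Gaussian process. Linearizing it produces a bipartite interaction, for which this convexity fails (\emph{cf.} \cite{mourrat}).

\subsection*{What this paper is about}

All results concern the squared loss, i.i.d.\ Gaussian designs and proportional growth.

\begin{enumerate}
\item We find the limiting optimal value at every prescribed level of estimation error (Theorem \ref{thm:main}). Under a coercivity condition, this gives the limit of the unconstrained problem and locates the error of its minimizers. For \eqref{eqn:tl} with $\lambda>0$, the condition holds if $\eta>0$ or if $\lim k/n<1$.

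\item We draw two consequences. The first relates the convexity condition of \cite{bcm} to the error of the clipped Lasso (Corollary \ref{cor:clip}). The second is a criterion for Gordon's bound to be strict (Proposition \ref{prop:fail}).

\item We prove the formula through two bounds for least squares over a finite set. For the lower bound we add observations one at a time. The effect of one observation is a concave functional of the overlap distribution, and this replaces the missing convexity. For the upper bound we use rotational invariance to express the effects of new variables and of new observations through the residual vector alone.
\end{enumerate}

The surrounding machinery is borrowed from spin glass theory. We use Guerra's interpolation \cite{guerra} in a Poisson form \cite{fl}, the Aizenman--Sims--Starr scheme \cite{ass}, the Ghirlanda--Guerra identities \cite{gg}, and Panchenko's ultrametricity theorem \cite{ultra}. Constraints are handled by blocks and multipliers, in the manner of \cite{potts}.

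\subsubsection*{Paper structure}

Section \ref{sec:formula} states the formula and Section \ref{sec:conseq} derives its consequences. Section \ref{sec:bounds} proves the two bounds, and Section \ref{sec:conc} concludes. The appendices prove a perturbation lemma and deduce the main theorem from the two bounds.

\section{The limit formula and its interpretation}\label{sec:formula}

\subsection{Setup}

We treat trimmed and separable penalties together, through the objective
$$\cL(\vb)=\frac12\|\y-\X\vb\|^2+R_k(\vb),\qquad R_k(\vb)=\sum_{i=1}^p\rho(b_i)+\sum_{i>k}g(b_{(i)}).$$
The following assumptions are in force as $p\to\infty$.
\begin{enumerate}[({A}1)]
\item The entries of $\X$ are i.i.d.\ $N(0,1/p)$, and $n/p\to\delta\in(0,\infty)$.
\item The vector $\bb$ is deterministic. The empirical law of its entries converges in quadratic Wasserstein distance to the law of a variable $B$ with $\E B^2<\infty$. The noise $\ve$ is independent of $\X$, and $\|\ve\|^2/n\to\sigma^2\in(0,\infty)$ in probability.
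\item The functions $\rho:\R\to[0,\infty)$ and $g:\R\to[0,\infty]$ are lower semicontinuous and vanish at $0$. Moreover $\rho(b)\leq C(1+|b|)$, and $g(b)$ is a nondecreasing function of $|b|$.
\item $k/p\to\kappa\in(0,1]$. We also allow $\kappa=0$ if $g(b)=\lambda|b|$ with $\lambda<\infty$.
\end{enumerate}
Problem \eqref{eqn:tl} has $\rho(b)=\eta|b|$ and $g(b)=\lambda|b|$, with $\infty\cdot0=0$. The choice $g=0$ covers the $\ell_0$, $\ell_q$ ($q\leq1$), MCP, SCAD and clipped Lasso penalties. The \emph{error} of $\vb$ is $\|\vb-\bb\|^2/p$, which is also its excess prediction error on a new observation.

\subsection{The formula}

The formula is built from an iterated Gaussian average.

\begin{definition}\label{def:psi}
A \emph{schedule} $(a,\gamma)$ consists of times $0=t_0<\cdots<t_J=a$ and a step function equal to $\gamma_j$ on $[t_{j-1},t_j)$, where $0\leq\gamma_1\leq\cdots\leq\gamma_J$. Put $\Gamma(t)=\int_t^a\gamma$. Let $W$ be a standard Brownian motion in $\R^m$. For $f:\R^m\to\R$, set $f_J=f$ and
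$$f_{j-1}(\x)=\frac1{\gamma_j}\log\E\exp\big\{\gamma_jf_j(\x+W_{t_j}-W_{t_{j-1}})\big\},$$
read as a plain expectation if $\gamma_j=0$. Define $\Psi[f]=\Psi_{a,\gamma}[f]=f_0(\mathbf0)$. If $a=0$, then $\Psi[f]=f(\mathbf 0)$.
\end{definition}

The observations enter through
\begin{equation}\label{eqn:S}
S_{a,\gamma}(Q)=\inf_{d>\Gamma(0)}\left\{\frac{dQ}2+\frac\delta2\int_0^a\frac{dt}{d-\Gamma(t)}\right\}.
\end{equation}
The penalty enters through a scalar denoising problem in which $g$ is clipped at level $\mu$:
\begin{equation}\label{eqn:f}
f_{\tau,\mu}(x;\beta)=\max_{b\in\R}\Big\{x(b-\beta)-\frac\tau2(b-\beta)^2-\rho(b)-\min\{g(b),\mu\}\Big\}.
\end{equation}
We have
\begin{equation}\label{eqn:fbounds}
-x\beta-\tau\beta^2/2\ \leq\ f_{\tau,\mu}(x;\beta)\ \leq\ x^2/(2\tau)+|\mu|.
\end{equation}
So for $\tau>\Gamma(0)$, the map $\beta\mapsto\Psi[f_{\tau,\mu}(\cdot\,;\beta)]$ is finite, continuous and $O(1+\beta^2)$. For $r\geq0$ define
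\begin{equation}\label{eqn:P}
\cP_\kappa(r)=\sup\left\{S_{a,\gamma}(\sigma^2+r)-\frac{a+\sigma^2\Gamma(0)+\tau r}2-\mu\kappa-\E\,\Psi_{a,\gamma}\big[f_{\tau,\mu}(\cdot\,;B)\big]\right\}.
\end{equation}
The supremum runs over schedules with $a>0$, over $\tau>\Gamma(0)$, and over $\mu\in\R$. It may be $+\infty$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4), and let
$$Z_p(r,\ep)=\frac1p\inf\Big\{\cL(\vb):\big|\,\|\vb-\bb\|^2/p-r\,\big|\leq\ep\Big\}.$$
\begin{enumerate}[(a)]
\item Let $r\geq0$. If $t<\cP_\kappa(r)$, then $\PP(Z_p(r,\ep)>t)\to1$ for some $\ep>0$. If $t>\cP_\kappa(r)$, then $\PP(Z_p(r,\ep)<t)\to1$ for every $\ep>0$.
\item Suppose also that one of the following holds:
\begin{equation}\label{eqn:coercive}
\delta>1;\qquad\lim_{|b|\to\infty}\rho(b)=\infty;\qquad\lim_{|b|\to\infty}g(b)=\infty\text{ and }\kappa<\delta.
\end{equation}
Then $\cP_\kappa$ attains a finite minimum, and in probability
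$$\frac1p\inf_\vb\cL(\vb)\longrightarrow\min_{r\geq0}\cP_\kappa(r).$$
Further, if $\cL(\widehat\vb)\leq\inf\cL+o_\PP(p)$, then the distance from $\|\widehat\vb-\bb\|^2/p$ to the set of minimizers of $\cP_\kappa$ tends to $0$ in probability.
\end{enumerate}
\end{theorem}

In particular, if $\cP_\kappa$ has a unique minimizer in part (b), that minimizer is the limiting error. The proof is in Appendix \ref{app:main}.

\begin{obs}
Let $\cP^0_\kappa(r)$ be the supremum in \eqref{eqn:P} over $\gamma\equiv0$ only. Then $\Psi$ is an ordinary Gaussian expectation and $S_{a,0}(Q)=\sqrt{\delta aQ}$. This is Gordon's bound, the formula of the convex theory. It compares the Gaussian width of the candidate set with that of a sphere in $\R^n$. Formula \eqref{eqn:P} makes the same comparison for every iterated average $\Psi$, and the theorem says that the best such comparison is exact.
\end{obs}

\section{Connection to separable penalties and to the convex theory}\label{sec:conseq}

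\subsection{The trimmed Lasso and the clipped Lasso}

Fix $\eta,\lambda\in(0,\infty)$. Let $\cP_\kappa$ and $\cP^{\rm CL}_\mu$ be the functions \eqref{eqn:P} for problems \eqref{eqn:tl} and \eqref{eqn:cl}. Negative $\mu$ never improves on $\mu=0$ in \eqref{eqn:P}, so
\begin{equation}\label{eqn:dual}
\cP_\kappa(r)=\sup_{\mu\geq0}\big\{\cP^{\rm CL}_\mu(r)-\mu\kappa\big\}.
\end{equation}
Thus there is no duality gap at a fixed error level, and $\cP_\kappa(r)$ is convex in $\kappa$. Any nonconvexity of $z(\kappa)=\min_r\cP_\kappa(r)$ comes from the minimization over the single number $r$.

\begin{corollary}\label{cor:clip}
Assume (A1)--(A2), $\eta,\lambda\in(0,\infty)$ and $k/p\to\kappa\in(0,1)$. Let $\underline z$ be the convex envelope of $z$ on $[0,1]$, and let $-\mu$ be a subgradient of $\underline z$ at $\kappa$.
\begin{enumerate}[(a)]
\item If $z(\kappa)=\underline z(\kappa)$, every solution of \eqref{eqn:tl} is within $o_\PP(p)$ of optimal for \eqref{eqn:cl}.
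\item If $z(\kappa)>\underline z(\kappa)$, then $\cP^{\rm CL}_\mu$ has at least two distinct global minimizers.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $Z_k$ be the value of \eqref{eqn:tl}. By Lemma \ref{lem:coercive}, with probability tending to one the solutions for all $k$ have norm at most $C\sqrt p$. Then $|Z_k-Z_l|\leq C\lambda\sqrt{p|k-l|}$. So $z$ is continuous and nonincreasing, and the convergence of $Z_k/p$ is uniform in $k$. The value of \eqref{eqn:cl} is $\min_l(Z_l+\mu l)$ \cite[Section 4.2]{bcm}. Hence
$$\min_r\cP^{\rm CL}_\mu(r)=\min_{\kappa'}\{z(\kappa')+\mu\kappa'\}=\underline z(\kappa)+\mu\kappa.$$
A solution of \eqref{eqn:tl} has objective at most $Z_k+\mu k$ in \eqref{eqn:cl}, which gives (a).

In case (b), the minimum over $\kappa'$ is attained at two points $\kappa_1<\kappa<\kappa_2$. Let $r_i$ minimize $\cP_{\kappa_i}$. By \eqref{eqn:dual}, $\cP^{\rm CL}_\mu(r_i)\leq z(\kappa_i)+\mu\kappa_i$, so both $r_i$ minimize $\cP^{\rm CL}_\mu$. If $r_1=r_2$, convexity in $\kappa$ would give $z(\kappa)\leq\cP_\kappa(r_1)\leq\underline z(\kappa)$, a contradiction.
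\end{proof}

\subsection{Failure of the convex formula}\label{ssec:fail}

The function $\gamma$ cannot be dropped from \eqref{eqn:P}, because the maximizer in \eqref{eqn:f} jumps as $x$ varies.

\begin{proposition}\label{prop:fail}
Consider \eqref{eqn:tl} with $\eta\geq0$, $0<\lambda\leq\infty$ and $B$ bounded. If the supremum defining $\cP^0_\kappa(r)$ is attained at a point with $a,\tau,\mu>0$, then $\cP_\kappa(r)>\cP^0_\kappa(r)$.
\end{proposition}

\begin{proof}
Write $f=f_{\tau,\mu}$ and $Q=\sigma^2+r$. We have $f(x;\beta)=f(x+\tau\beta;0)-x\beta-\tau\beta^2/2$ and
$$f(x;0)=\max\Big\{\frac{(|x|-\eta-\lambda)_+^2}{2\tau},\ \frac{(|x|-\eta)_+^2}{2\tau}-\mu\Big\}.$$
So $\partial_xf$ is nondecreasing and has a jump. Put $Y=\partial_xf(W_a;B)$ and $m(t)=\E(\E[Y\mid W_t,B])^2$. Optimality in $\tau$ gives $\E Y^2=r$. For $t$ near $a$, the point $W_t$ lies within $\sqrt{a-t}$ of the jump with probability at least $c\sqrt{a-t}$. On that event the conditional variance of $Y$ is bounded below. Hence $r-m(t)\geq c'\sqrt{a-t}$.

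Now take $\gamma=u\mathbf1_{[s,a)}$ and differentiate at $u=0$. The derivative of $S_{a,\gamma}(Q)$ is $\frac12\int_s^a(Qt/a)\,dt$. That of $\E\Psi[f]$ is $\frac12\E\Var(f(W_a;B)\mid W_s,B)=\frac12\int_s^am(t)\,dt$. So the expression in \eqref{eqn:P} has derivative
$$\frac12\int_s^a\Big(r-m(t)-\frac Qa(a-t)\Big)dt,$$
which is positive for $s$ close to $a$.
\end{proof}

\begin{example}
Take best subset selection with $B=0$ and $0<\kappa<1$. For standard normal $\xi$, let $\omega=\E[\xi^2;|\xi|>c]$, where $\PP(|\xi|>c)=\kappa$. Direct optimization gives
$$\cP^0_\kappa(r)=\tfrac12\big(\sqrt{\delta(\sigma^2+r)}-\sqrt{\omega r}\big)_+^2,\qquad\inf_r\cP^0_\kappa(r)=\tfrac12\sigma^2(\delta-\omega)_+.$$
Suppose $\delta>\omega$. Then \eqref{eqn:coercive} holds because $\omega>\kappa$. Proposition \ref{prop:fail} applies at every $r>0$, and $\cP_\kappa(0)\geq\delta\sigma^2/2$. So the limiting optimal value is strictly larger than $\sigma^2(\delta-\omega)/2$.
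\end{example}

\section{Least squares over a finite set}\label{sec:bounds}

In this section $V$ is a finite family of vectors in $\R^m$ of equal norm, with real costs $c(\vv)$. The letter $\G$ denotes a matrix of i.i.d.\ standard normal entries, and a prime on a matrix denotes its transpose. We write
$$\Lambda_V(\x)=\max_{\vv\in V}\{\x\cdot\vv-c(\vv)\},\qquad\widetilde\Lambda_V(\x)=\log\sum_{\vv\in V}e^{\x\cdot\vv-c(\vv)},$$
so that $\Lambda_V\leq\widetilde\Lambda_V\leq\Lambda_V+\log|V|$.

\subsection{Basic observations}

In the notation of Definition \ref{def:psi}, the \emph{tilted law} of $f$ is the law of $W_a$ under the density $\prod_j\exp\{\gamma_j(f_j(W_{t_j})-f_{j-1}(W_{t_{j-1}}))\}$. We write $\E_f$ for its expectation. The following facts are standard.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item $\Psi$ is monotone and convex, and it commutes with adding constants. It is additive over functions of disjoint sets of coordinates, and the tilted law of such a sum is a product.
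\item $\Psi[\vv\cdot\x]=\Gamma(0)\|\vv\|^2/2$. In dimension one, for $d>\Gamma(0)$,
$$\Psi\Big[\frac{x^2}{2d}\Big]=\frac12\int_0^a\frac{dt}{d-\Gamma(t)},\qquad\Psi\Big[-\frac{x^2}2\Big]=-\frac12\int_0^a\frac{dt}{1+\Gamma(t)}.$$
\item The derivative of $\Psi$ at $f$ is $\E_f$, and $\Psi[\tilde f]\geq\Psi[f]+\E_f[\tilde f-f]$.
\item If $f$ is $L$-Lipschitz and $\tilde f(\x)\geq f(\x)-\ep\|\x\|$, then $\Psi[\tilde f]\geq\Psi[f]-\ep(\sqrt{am}+\Gamma(0)L)$.
\item If $f$ is $L$-Lipschitz, then $|\Psi_{a,\gamma}[f]-\Psi_{a,\tilde\gamma}[f]|\leq\frac12L^2\int|\gamma-\tilde\gamma|$. Appending a last step of length $s$ and height $\theta$ changes $\Psi[f]$ by at most $L\sqrt{sm}+\theta L^2s/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (c) follow by induction over the steps, using H\"older's and Jensen's inequalities. The recursion solves $\partial_t\Phi+\frac12(\Delta\Phi+\gamma(t)\|\nabla\Phi\|^2)=0$ with $\Phi(a,\cdot)=f$. Linear and quadratic solutions give (b). If $f$ is $L$-Lipschitz, then $\|\nabla\Phi\|\leq L$. Under the tilt $W$ has drift $\gamma\nabla\Phi$, so $\E_f\|\x\|\leq\sqrt{am}+\Gamma(0)L$, and (d) follows from (c). The first claim in (e) is the comparison principle for the equation. The second is Gaussian concentration.
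\end{proof}

Suppose $0<\gamma_1<\cdots<\gamma_J<1$. The \emph{Ruelle cascade} with these parameters is a random probability vector $(\omega_\alpha)$ indexed by $\alpha\in\mathbb N^J$. Put $T(\alpha,\alpha')=t_l$, where $l$ is the length of the common prefix of $\alpha$ and $\alpha'$. Let $(\zz_\alpha)$ be an independent centered Gaussian field in $\R^m$ with covariance $T(\alpha,\alpha')\mathbf I$. We use three published results; see \cite[Chapters 2 and 4]{book} and \cite{ultra}.
\begin{enumerate}[(R1)]
\item $\E\log\sum_\alpha\omega_\alpha e^{f(\zz_\alpha)}=\Psi[f]$.
\item If $\alpha,\alpha'$ are drawn independently with weights proportional to $\omega_\alpha e^{f(\zz_\alpha)}$, then, averaging over all randomness, $\PP(T(\alpha,\alpha')\leq t)=\gamma(t)$ for $0\leq t<a$.
\item Let $(R_{ll'})_{l,l'\geq1}$ be a random positive semidefinite array with constant diagonal $a$, whose law is invariant under finite permutations of the indices. Suppose that it satisfies the Ghirlanda--Guerra identities
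\begin{equation}\label{eqn:gg}
N\,\E[\Phi R_{1,N+1}^j]=\E[\Phi]\,\E[R_{12}^j]+\sum_{l=2}^N\E[\Phi R_{1l}^j]
\end{equation}
for all $N\geq2$, $j\geq1$ and bounded continuous $\Phi=\Phi((R_{ll'})_{l,l'\leq N})$. Then it is a limit in law of arrays $(T(\alpha^l,\alpha^{l'}))$ sampled from cascades with $t_J=a$.
\end{enumerate}

The next lemma lets us treat any measure as a cascade, at the price of a bounded perturbation. For a finitely supported probability measure $\nu$ on $\ell^2$, a \emph{test functional} $\cA(\nu)$ is a finite linear combination of terms
$$\E\log\int\exp\{f(\zz(\w))+\varphi(\|\w\|^2)\}\,\nu(d\w)\qquad\text{and}\qquad\iint\varphi(\w\cdot\tilde\w)\,\nu(d\w)\nu(d\tilde\w).$$
Here $\zz$ is a finite-dimensional centered Gaussian field with covariance $(\w\cdot\tilde\w)\mathbf I$, the function $\varphi$ is continuous, and $f$ is Lipschitz or equals $-x^2/2$. For a schedule with $\gamma\leq1$, define $\cA(a,\gamma)$ by replacing these terms with $\Psi[f]+\varphi(a)$ and $\E\varphi(T)$. The variable $T\in[0,a]$ has distribution function $\gamma$ on $[0,a)$.

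\begin{lemma}\label{lem:pert}
Fix a test functional $\cA$, numbers $0\leq a_-\leq a_+$, and $\ep>0$. There are a random function $h$ on $\ell^2$ with orthogonally invariant law and a constant $C$ such that the following hold for every $\nu$. Write $\nu_h$ for the probability measure proportional to $e^h\nu$.
\begin{enumerate}[(a)]
\item $0\leq\E\log\int e^h\,d\nu\leq C$.
\item If a point $\tilde\w$ is attached to each atom $\w$, where atoms may be repeated, then
$$\E\int|h(\tilde\w)-h(\w)|\,d\nu_h\leq C\int\|\tilde\w-\w\|\,d\nu.$$
\item If $\|\w\|^2\in[a_-,a_+]$ on the support of $\nu$, then
$$\E\cA(\nu_h)\geq\inf\{\cA(a,\gamma):a\in[a_-,a_+],\ \gamma\leq1\}-\ep.$$
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:pert}. Below, $h$ is independent of all other randomness, and Euclidean spaces are embedded in $\ell^2$ by padding with zeros.

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
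Fix $Q,\theta>0$ and a schedule with $a>0$ and $\gamma\leq\theta$. Let $\|\vv\|^2=pQ$ on $V$, and let $\G$ be $n\times m$ with $n/p\to\delta$. Then, uniformly in $m$, $V$ and $c$,
$$\E\min_{\vv\in V}\Big\{\frac{\|\G\vv\|^2}{2p}+c(\vv)\Big\}\geq p\Big(S_{a,\gamma}(Q)-\frac a2\Big)-\Psi[\Lambda_V]-\frac{\log|V|}\theta-o(p).$$
\end{proposition}

\begin{proof}
The substitution
\begin{equation}\label{eqn:scale}
(\vv,\ c,\ Q,\ a,\ \gamma(t))\ \mapsto\ (\sqrt\theta\,\vv,\ \theta c,\ \theta Q,\ \theta a,\ \gamma(t/\theta)/\theta)
\end{equation}
multiplies the minimum, $S_{a,\gamma}(Q)$, $a$ and $\Psi[\Lambda_V]$ by $\theta$. So we may take $\theta=1$. Changing $\gamma$ to $\tilde\gamma$ changes \eqref{eqn:S} by at most $\frac12Q\int|\gamma-\tilde\gamma|$, as one sees by shifting $d$. By this and Lemma \ref{lem:basic}(e), we may assume $0<\gamma_1<\cdots<\gamma_J<1$. It suffices to prove
\begin{equation}\label{eqn:guerra}
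\E\log\sum_{\vv}e^{-\|\G\vv\|^2/(2p)-c(\vv)}\leq\Psi[\widetilde\Lambda_V]+p\big(a/2-S_{a,\gamma}(Q)\big)+o(p).
\end{equation}

\emph{Step 1: the effect of one observation.} Since $\Gamma$ is Lipschitz, $\int_0^a(d-\Gamma)^{-2}\to\infty$ as $d\downarrow\Gamma(0)$. So the infimum in \eqref{eqn:S} is attained, at a point $d$ with $\delta\int_0^a(d-\Gamma)^{-2}=Q$. Define
$$q(t)=\delta\int_0^t\frac{ds}{(d-\Gamma(s))^2},\qquad\psi(t)=\int_0^tq,\qquad\varphi(x)=\max_{0\leq t\leq a}\{tx-\psi(t)\},$$
and put $K=\delta\int_0^a(d-\Gamma)^{-1}$. Then $q$ maps $[0,a]$ onto $[0,Q]$, $\varphi'(q(t))=t$, and $\varphi(Q)+\psi(a)=aQ$.

Let $(Q,\zeta)$ be any schedule of length $Q$ with $\zeta\leq1$. Put $\ell(s)=1+\int_s^Q\zeta$, and let $T_\zeta\in[0,Q]$ have distribution function $\zeta$ on $[0,Q)$. Lemma \ref{lem:basic}(b), the substitution $s=q(t)$ and the arithmetic--geometric mean inequality give
$$\delta\,\Psi_{Q,\zeta}[-x^2/2]=-\int_0^a\frac{\delta^2\,dt}{2(d-\Gamma(t))^2\,\ell(q(t))}\leq\frac12\int_0^a\ell(q(t))\,dt-K.$$
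By Fubini's theorem, $\int_0^a\ell(q(t))\,dt=a+\int_0^Q\zeta\varphi'=a+\varphi(Q)-\E\varphi(T_\zeta)$. Hence, for every $\zeta$,
\begin{equation}\label{eqn:tangent}
\delta\,\Psi_{Q,\zeta}[-x^2/2]+\tfrac12\E\varphi(T_\zeta)\leq\tfrac12(a+\varphi(Q))-K.
\end{equation}
The left side is the value of a test functional. Take $h$ from Lemma \ref{lem:pert} for the negative of this functional, with $a_-=a_+=Q$.

\emph{Step 2: interpolation.} Write $\w=\vv/\sqrt p$. Let $\vg,\vg_1,\vg_2,\ldots$ be independent standard Gaussian vectors, and let $N_u$ be Poisson with mean $nu$. For $u\in[0,1]$ set
$$F(u)=\E\log\sum_{\alpha,\vv}\omega_\alpha\exp\Big\{-\frac12\sum_{i\leq N_u}(\vg_i\cdot\w)^2+\sqrt{1-u}\,\zz_\alpha\cdot\vv-c(\vv)+h(\w)\Big\}.$$
By (R1) and Lemma \ref{lem:pert}(a), $F(0)=\Psi[\widetilde\Lambda_V]+O(1)$. By Jensen's inequality, one more row changes the expected logarithm by an amount in $[-Q/2,0]$. So $F(1)$ equals the left side of \eqref{eqn:guerra} up to $O(\sqrt n)$.

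Let $\langle\cdot\rangle$ average over independent draws $(\alpha^l,\vv^l)$ from the normalized summands, and put $T=T(\alpha^1,\alpha^2)$. Differentiating the Poisson weights and integrating by parts in $\zz$ gives
$$F'(u)=n\,\E\log\big\langle e^{-(\vg\cdot\w)^2/2}\big\rangle-\frac p2\Big(aQ-\E\langle T\,\w^1\cdot\w^2\rangle\Big).$$
We have $T\,\w^1\cdot\w^2\leq\varphi(\w^1\cdot\w^2)+\psi(T)$. Apply Lemma \ref{lem:pert}(c) and \eqref{eqn:tangent} conditionally, with $\nu$ the law of $\w$ when $h$ is omitted. This yields
$$F'(u)/p\leq\tfrac12a-K-\tfrac12\big(\psi(a)-\E\langle\psi(T)\rangle\big)+\ep+o(1).$$
By (R2), applied conditionally on the rows and on $h$,
$$\psi(a)-\E\langle\psi(T)\rangle=\int_0^a\gamma q=\int_0^a\Gamma q'=dQ-K.$$
Since $S_{a,\gamma}(Q)=(dQ+K)/2$, we get $F'(u)/p\leq a/2-S_{a,\gamma}(Q)+\ep+o(1)$, uniformly in $u$. Integrating over $u$ proves \eqref{eqn:guerra}, because $\ep$ is arbitrary.
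\end{proof}

\subsection{The upper bound}

The matching bound holds for products of many copies of one block. For $\vu=(\vv_1,\ldots,\vv_N)\in V^N$, put $c(\vu)=\sum_jc(\vv_j)$.

\begin{proposition}\label{prop:upper}
Fix $Q,\theta>0$, positive integers $M,D$, and $V$ with $\|\vv\|^2=MQ$. Let $\G$ be $ND\times Nm$. Put $a_+=Q(\sqrt D+\sqrt m+1)^2/M$, and let $\Lambda_\circ(\x)=\sqrt{MQ}\,\|\x\|$ on $\R^D$. Then
$$\limsup_{N\to\infty}\frac1N\E\min_{\vu\in V^N}\Big\{\frac{\|\G\vu\|^2}{2NM}+c(\vu)\Big\}\leq\sup_{a\leq a_+,\,\gamma\leq\theta}\Big\{\Psi[\Lambda_\circ]-\frac{Ma}2-\Psi[\Lambda_V]\Big\}+Q+\frac{\log|V|}\theta.$$
\end{proposition}

\begin{proof}
By \eqref{eqn:scale} we may take $\theta=1$. Choose $h$ from Lemma \ref{lem:pert}, with $a_-=0$, for
$$\cA(\nu)=\E\log\int e^{\widetilde\Lambda_V(\zz(\w))}\,d\nu-\E\log\int e^{\Lambda_\circ(\zz(\w))-M\|\w\|^2/2}\,d\nu.$$
Let $\G^+$ be $\G$ with $D$ new rows appended, so that it has $n=(N+1)D$ rows. Define the normalized residuals $\w=\G\vu/(NM)$ and $\w^+=\G^+\vu/((N+1)M)$, and set
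$$F_N=\E\log\sum_{\vu}e^{-NM\|\w\|^2/2-c(\vu)+h(\w)},\qquad F_N^+=\E\log\sum_{\vu}e^{-(N+1)M\|\w^+\|^2/2-c(\vu)+h(\w^+)}.$$
Write $\langle\cdot\rangle$ and $\langle\cdot\rangle_+$ for the corresponding weighted averages over $\vu$. By Lemma \ref{lem:pert}(a), the expected minimum is at most $-F_N+N\log|V|+C$. Since $\widetilde\Lambda_V\geq\Lambda_V$ and $\ep$ is arbitrary, it suffices to prove
\begin{equation}\label{eqn:incr}
\liminf_N\,(F_{N+1}-F_N)\geq\inf_{a\leq a_+,\,\gamma\leq1}\cA(a,\gamma)-Q-\ep.
\end{equation}

\emph{Step 1: adding observations.} Let $\bc$ consist of the last $D$ coordinates of $\sqrt{(N+1)M}\,\w^+$. For each $\vu$ it has law $N(\mathbf0,\frac N{N+1}Q\,\mathbf I)$, and the new rows are independent of the weights in $\langle\cdot\rangle$. The other coordinates of $\w^+$ equal $\frac N{N+1}\w$. Therefore
\begin{equation}\label{eqn:norms}
NM\|\w\|^2-(N+2)M\|\w^+\|^2\geq-\tfrac{N+2}{N+1}\|\bc\|^2.
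\end{equation}
Also $\|\w^+-\w\|\leq\|\w\|/(N+1)+\|\bc\|/\sqrt{(N+1)M}$. So Lemma \ref{lem:pert}(b) gives $\E\langle|h(\w^+)-h(\w)|\rangle\to0$.

Let $\boldsymbol\Xi$ be an independent $n\times D$ standard Gaussian matrix, with polar decomposition $\boldsymbol\Xi=\mathbf U(\boldsymbol\Xi'\boldsymbol\Xi)^{1/2}$. The frame $\mathbf U$ is uniformly distributed and independent of the second factor. Hence $\E[\boldsymbol\Xi\mid\mathbf U]=s_n\sqrt n\,\mathbf U$ for a scalar $s_n\to1$. Put
$$Y=\E\log\Big\langle\exp\big\{s_n\sqrt{DQ}\,\|\bc\|-M\|\w^+\|^2/2\big\}\Big\rangle_+.$$
The quantity $F_N^++Y-F_N$ is the expected logarithm of an average under $\langle\cdot\rangle$. Jensen's inequality and \eqref{eqn:norms} give
$$F_N^++Y-F_N\geq\E\Big\langle s_n\sqrt{DQ}\,\|\bc\|-\tfrac{N+2}{2(N+1)}\|\bc\|^2\Big\rangle-o(1)\geq\frac{DQ}2-Q-o(1).$$
Here we used that a standard Gaussian vector in $\R^D$ has expected norm at least $\sqrt{D-1}$.

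The laws of $\G^+$ and $h$ are invariant under rotations of $\R^n$. So in $Y$ we may replace $\bc$ by $\sqrt{(N+1)M}\,\mathbf U'\w^+$. The first term in the exponent then becomes $\Lambda_\circ(\E[\boldsymbol\Xi\mid\mathbf U]'\w^+)$. The logarithm of the average is a convex function of the matrix in this expression, so Jensen's inequality lets us replace $\E[\boldsymbol\Xi\mid\mathbf U]$ by $\boldsymbol\Xi$ in an upper bound for $Y$. Thus
\begin{equation}\label{eqn:rows}
F_N^+-F_N\geq\frac{DQ}2-Q-\E\log\big\langle e^{\Lambda_\circ(\boldsymbol\Xi'\w^+)-M\|\w^+\|^2/2}\big\rangle_+-o(1).
\end{equation}

\emph{Step 2: adding variables.} To obtain $F_{N+1}$, append a block $\vv\in V$ with an $n\times m$ matrix $\G_0$ of new columns. The normalized residual becomes $\tilde\w=\w^++\G_0\vv/((N+1)M)$, and
$$\frac{(N+1)M}2\big(\|\tilde\w\|^2-\|\w^+\|^2\big)=\vv\cdot\G_0'\w^++\frac{\|\G_0\vv\|^2}{2(N+1)M}.$$
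Since $V$ is fixed and finite, the maximum over $\vv$ of the last term tends to $DQ/2$ in $L^1$, and $\E\max_\vv\|\tilde\w-\w^+\|\to0$. By Jensen's inequality and Lemma \ref{lem:pert}(b), replacing $h(\tilde\w)$ by $h(\w^+)$ costs $o(1)$. Hence
\begin{equation}\label{eqn:cols}
F_{N+1}-F_N^+\geq\E\log\big\langle e^{\widetilde\Lambda_V(-\G_0'\w^+)}\big\rangle_+-\frac{DQ}2-o(1).
\end{equation}

\emph{Step 3: conclusion.} Both $\w\mapsto\boldsymbol\Xi'\w$ and $\w\mapsto-\G_0'\w$ are Gaussian fields of the kind used in $\cA$. Adding \eqref{eqn:rows} and \eqref{eqn:cols} gives $F_{N+1}-F_N\geq\E\cA(\nu_h)-Q-o(1)$, where $\nu$ is the law of $\w^+$ under $\langle\cdot\rangle_+$ with $h$ omitted.

Outside an event of probability at most $e^{-N/2}$, we have $\|\G^+\|_{\rm op}\leq\sqrt{N+1}(\sqrt D+\sqrt m+1)$, and then $\|\w^+\|^2\leq a_+$ for all $\vu$. The exceptional event contributes $o(1)$, because $|\cA(\nu_h)|\leq C(1+\max_\vu\|\w^+\|^2)$. Lemma \ref{lem:pert}(c) now gives \eqref{eqn:incr}.
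\end{proof}

\section{Conclusions}\label{sec:conc}

For i.i.d.\ Gaussian designs in the proportional regime, one variational formula describes the global minimum of the trimmed Lasso, of best subset selection and of the usual nonconvex separable penalties, subject to \eqref{eqn:coercive}. It differs from the formula of the convex theory by one monotone function $\gamma$. It also shows that trimming and clipping are dual at each error level.

Several questions remain open. We have not shown that $\cP_\kappa$ has a unique minimizer for generic parameters. When it has several, Theorem \ref{thm:main} only confines the error to that set. We have not evaluated the formula numerically or treated other designs. Finally, the theorem describes global minimizers, and it does not say when the heuristics of \cite{bcm} reach them.

\appendix

\section{Proof of Lemma \ref{lem:pert}}\label{app:pert}

We use the perturbation of \cite[Section 3.2]{book}, with a strength that does not depend on $\nu$ or on the dimension. We define $h$ on the ball $\|\w\|^2\leq a_+$ and extend it by radial projection. Map the ball to a unit sphere by
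$$\widehat\w=\big(\w,\sqrt{1+a_+-\|\w\|^2}\big)\big/\sqrt{1+a_+}.$$
Let $h_j$ be centered Gaussian fields with covariance $(\widehat\w^1\cdot\widehat\w^2)^j$, let $x_j$ be uniform on $[1,2]$, and let $\xi$ be standard normal, all independent. Set
$$h(\w)=s\sum_{j\geq1}2^{-j}x_jh_j(\w)+s'\xi\|\w\|^2.$$

Given $(x_j)$, this is a centered Gaussian field of bounded variance with $\E(h(\w)-h(\tilde\w))^2\leq C\|\w-\tilde\w\|^2$. Jensen's inequality gives (a). It also gives
\begin{equation}\label{eqn:density}
d\nu_h/d\nu\leq\exp\Big\{h-\int h\,d\nu\Big\},
\end{equation}
and (b) follows by the Cauchy--Schwarz inequality. We show that (c) holds if $s$ is large and $s'$ is much larger.

\emph{The norm concentrates.} Let $\nu^\xi$ be $\nu$ tilted by the last term of $h$ only, and let $a(\xi)$ be the mean of $\|\w\|^2$ under it. Integration by parts gives $s'\,\E\Var_{\nu^\xi}(\|\w\|^2)=\E[\xi a(\xi)]\leq a_+$. Applying \eqref{eqn:density} to the rest of $h$, we get
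$$\E\int\big|\|\w\|^2-a(\xi)\big|\,d\nu_h\leq C_s\sqrt{a_+/s'}.$$
Choose $s'=s'(s)$ so that this is at most $1/s$.

\emph{The identities hold approximately.} In this paragraph $\E$ is conditional on $\xi$ and $(x_j)$, and $\langle\cdot\rangle$ averages over independent draws $\w^l$ from $\nu_h$. Put $\widehat R_{ll'}=\widehat\w^l\cdot\widehat\w^{l'}$. Fix $j$ and view $\phi=\log\int e^h\,d\nu$ as a convex function of $u=s2^{-j}x_j$. For $|u|\leq3s$ we have $\Var\phi=O(s^2)$ and
$$\E\phi'=\E\langle h_j\rangle=u\,\E\langle1-\widehat R_{12}^j\rangle=O(s).$$
Now average over $u$, which is uniform on an interval of length $s2^{-j}$. The average of $\E\phi''=\E\langle(h_j-\langle h_j\rangle)^2\rangle$ is $O(1)$. By convexity,
$$\E|\phi'(u)-\E\phi'(u)|\leq\E\phi'(u+\sqrt s)-\E\phi'(u-\sqrt s)+O(\sqrt s),$$
and the right side has average $O(\sqrt s)$. So $\E\langle|h_j-\E\langle h_j\rangle|\rangle$ has average $O(\sqrt s)$, with constants depending only on $j$.

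By integration by parts, $\E\langle\Phi\,(h_j(\w^1)-\E\langle h_j\rangle)\rangle$ equals $u$ times the difference of the two sides of \eqref{eqn:gg} for $\widehat R$. That difference therefore has average size $O(s^{-1/2})$, uniformly in $\nu$ and in $|\Phi|\leq1$.

\emph{Compactness.} For random measures on the ball, $\E\cA$ is a bounded continuous function of the law of the array $(\w^l\cdot\w^{l'})$. This is clear for terms of the second type. For the first type, truncate $f$ at $\pm L$. By Gaussian tail bounds, the error tends to $0$ uniformly as $L\to\infty$. Then approximate the logarithm by a polynomial. Each moment of the integral is the expectation of a continuous function of finitely many entries of the array.

Suppose (c) fails for measures $\nu^{(s)}$ along a sequence $s\to\infty$. Since $\cA$ is bounded, the conditional mean of $\cA(\nu^{(s)}_h)$ given $\xi$ and $(x_j)$ lies below the infimum by $\ep/2$ with probability bounded away from zero. So we can fix values of $\xi$ and $(x_j)$ for which this happens and all the errors above tend to zero. Along a subsequence, $a(\xi)\to a\in[a_-,a_+]$ and the array $(\w^l\cdot\w^{l'})$ converges in law. The limit has diagonal $a$. It is an affine image of the limit of $\widehat R$, so it satisfies \eqref{eqn:gg}. By (R1)--(R3) and continuity, the value of $\cA$ on it is a limit of values $\cA(a,\gamma)$. This is a contradiction. \qed

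\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $r$ and put $Q=\sigma^2+r$. By rotational invariance of $\X$, we may replace $\ve$ by $\|\ve\|\vg/\|\vg\|$, with $\vg$ an independent standard Gaussian vector. Then
$$\y-\X\vb=\G\vv(\vb)/\sqrt p+o_\PP(\sqrt p),\qquad\vv(\vb)=(\sigma\sqrt p,\ \vb-\bb),\qquad\G=[\vg,\ -\sqrt p\,\X].$$
We use two facts about vectors of norm $O(\sqrt p)$. First, $\|\G\|_{\rm op}=O(\sqrt p)$ with probability tending to one. On that event, moving $\vv$ by $\ep\sqrt p$ changes $\|\G\vv\|^2/(2p)$ by $O(\ep p)$. Second, the minima in Propositions \ref{prop:lower} and \ref{prop:upper} have variance $O(p)$ by the Gaussian Poincar\'e inequality. So bounds on their means also hold in probability, up to $o(p)$.

\subsection*{Part (a): the lower bound}

Fix $(a,\gamma,\tau,\mu)$ for which the expression in \eqref{eqn:P} exceeds $t$. Consider the points of finite penalty in the shell that defines $Z_p(r,\ep)$; if there are none, there is nothing to prove. Partition them into at most $(C/\ep)^p$ cells of diameter $\ep\sqrt p$. From each cell choose $\vb$ with $R_k(\vb)$ within $1$ of the infimum over the cell. Rescale $\vv(\vb)$ to norm $\sqrt{pQ}$, which moves it by $O(\ep\sqrt p)$, and give it cost $R_k(\vb)$. This defines $V$. Proposition \ref{prop:lower}, with $\theta$ large, gives
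$$Z_p(r,\ep)\geq S_{a,\gamma}(Q)-a/2-\Psi[\Lambda_V]/p-O(\ep)-o_\PP(1).$$
Since $R_k(\vb)\geq\sum_i(\rho(b_i)+\min\{g(b_i),\mu\})-\mu k$, we have
$$\Lambda_V(\x)\leq\sigma\sqrt p\,x_0+\sum_{i=1}^pf_{\tau,\mu}(x_i;\beta_i)+\frac{\tau p(r+\ep)}2+\mu k+C\ep\sqrt p\,\|\x\|.$$
By Lemma \ref{lem:basic}(a), (b), (d) and assumption (A2),
$$\Psi[\Lambda_V]/p\leq\tfrac12(\sigma^2\Gamma(0)+\tau r)+\mu\kappa+\E\Psi[f_{\tau,\mu}(\cdot\,;B)]+O(\ep)+o(1).$$
Taking $\ep$ small proves the first claim of (a).

\subsection*{Part (a): the upper bound}

Assume $\cP_\kappa(r)<\infty$ and fix a small $\ep>0$. Let $B_1,B_2,\ldots$ be independent copies of $B$, and put $\mathbf B=(B_1,\ldots,B_M)$. Let $\cW_M$ be the set of pairs $(\vb,I)$, with $\vb\in\R^M$ and $I\subseteq\{1,\ldots,M\}$, such that
$$\big|\,\|\vb-\mathbf B\|^2/M-r\,\big|\leq3\ep,\qquad|I|\leq(\kappa+2\ep)M,\qquad c(\vb,I):=\sum_i\rho(b_i)+\sum_{i\notin I}g(b_i)<\infty.$$
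On $\R^{M+1}$ define $\Lambda_M(\x)=\sup_{\cW_M}\{\x\cdot(\sigma\sqrt M,\vb-\mathbf B)-c(\vb,I)\}$. We first show that the multipliers $\tau$ and $\mu$ lose nothing on a large block.

\begin{lemma}\label{lem:dual}
For every schedule with $a>0$ and $\gamma_1=0$, almost surely
$$\liminf_M\Psi[\Lambda_M]/M\geq S_{a,\gamma}(Q)-a/2-\cP_\kappa(r).$$
\end{lemma}

\begin{proof}
The first coordinate contributes exactly $M\sigma^2\Gamma(0)/2$ to $\Psi[\Lambda_M]$, so we drop it from $\Lambda_M$. Consider the convex function
$$K(\tau,\mu)=\E\Psi[f_{\tau,\mu}(\cdot\,;B)]+\tau r/2+\mu\kappa,\qquad\tau>\Gamma(0),\ \mu\in\R.$$
It is bounded below because $\cP_\kappa(r)<\infty$. By \eqref{eqn:P}, it suffices to prove $\liminf\Psi[\Lambda_M]/M\geq\inf K$.

In \eqref{eqn:f}, choose $u=b-\beta$ as a function of $W_{t_1}$ alone, and use Lemma \ref{lem:basic}(b) on the later steps. This gives
$$\Psi[f_{\tau,\mu}(\cdot\,;\beta)]\geq\E\sup_u\Big\{W_{t_1}u-\frac{\tau-\Gamma(0)}2u^2-C(1+|\beta|+|u|)\Big\}-|\mu|.$$
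So $K\to\infty$ as $\tau\downarrow\Gamma(0)$, uniformly for bounded $\mu$. Hence $K+\ep\tau+\ep|\mu|$ has a minimizer $(\tau,\mu)$. Write $f=f_{\tau,\mu}$.

Given $B$, draw $x$ from the tilted law of $f(\cdot\,;B)$. Lemma \ref{lem:basic}(c) applied to $f+\iota x^2$ with $\iota>0$ small, together with \eqref{eqn:fbounds}, shows that $\E x^2<\infty$. The law of $x$ has a density and $f$ is convex in $x$. So the maximizer $b$ in \eqref{eqn:f} is almost surely unique.

By Danskin's theorem, Lemma \ref{lem:basic}(c) and dominated convergence, $\partial_\tau K=(r-\E(b-B)^2)/2$. Likewise, the left and right derivatives of $K$ in $\mu$ are $\kappa-\PP(g(b)\geq\mu)$ and $\kappa-\PP(g(b)>\mu)$. Let $z=1$ if $g(b)>\mu$ and $z=0$ if $g(b)<\mu$. By optimality of $(\tau,\mu)$, we can randomize $z\in\{0,1\}$ on ties so that
$$\E(b-B)^2=r+2\ep,\qquad|\E z-\kappa|\leq\ep,\qquad\mu(\E z-\kappa)\geq0.$$

Take independent copies $(B_i,x_i,b_i,z_i)$ and let $I=\{i\leq M:z_i=1\}$. Then
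$$\x\cdot(\vb-\mathbf B)-c(\vb,I)=\sum_{i\leq M}\Big(f(x_i;B_i)+\frac\tau2(b_i-B_i)^2+\mu z_i\Big).$$
In particular, the cost per coordinate is integrable. By the law of large numbers, almost surely $(\vb,I)\in\cW_M$ and $c(\vb,I)\leq CM$ for all large $M$. Put $Y_M=(\Lambda_M(\x)-\sum_if(x_i;B_i))/M$. It follows that
$$\liminf_M Y_M\geq\tau r/2+\mu\kappa\quad\text{almost surely}.$$
It also follows that, for almost every sequence $(B_i)$ and all large $M$, the set $\cW_M$ contains a pair of cost at most $CM$. With \eqref{eqn:fbounds}, this gives $Y_M\geq-C'(1+\|\x\|^2/M)$. Both $\|\x\|^2/M$ and its conditional mean given $(B_i)$ converge almost surely to $\E x^2$. So Fatou's lemma applies to $Y_M$ conditionally on $(B_i)$. Finally, Lemma \ref{lem:basic}(a) and (c) give
$$\frac1M\Psi[\Lambda_M]\geq\frac1M\sum_{i\leq M}\Psi[f(\cdot\,;B_i)]+\E[Y_M\mid(B_i)].$$
The lower limit of the right side is at least $K(\tau,\mu)$.
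\end{proof}

Put $\theta=\ep^{-1/2}$ and $D=\lceil\delta M\rceil+1$. Constants $C$ below do not depend on $\ep$ or $M$. Discretize $\cW_M$ by cells in $\vb$, as in the lower bound. This gives a family $V$ on the sphere of radius $\sqrt{MQ}$ in $\R^{M+1}$ with
$$|V|\leq(C/\ep)^M,\qquad\Lambda_V(\x)\geq\Lambda_M(\x)-1-C\ep\sqrt M\,\|\x\|.$$

For large $M$, the number $a_+$ in Proposition \ref{prop:upper} is at most $a_1=Q(\sqrt\delta+2)^2$. Take any schedule with $a\leq a_1$ and $\gamma\leq\theta$. Extend it at height $\theta$ to the next point of a fine grid, round $\gamma$ to that grid, and set $\gamma=0$ on the first grid interval. By Lemma \ref{lem:basic}(e), the grid can be chosen independently of $M$ so that each of $Ma$, $\Psi[\Lambda_V]$ and $\Psi[\Lambda_\circ]$ changes by at most $\ep M$. Only finitely many schedules result.

Fix a sequence $(B_i)$ for which Lemma \ref{lem:dual} holds for all of them, and whose empirical laws converge to the law of $B$ in quadratic Wasserstein distance. For each of these schedules, the bound $\Lambda_\circ(\x)\leq dMQ/2+\|\x\|^2/(2d)$ and Lemmas \ref{lem:basic} and \ref{lem:dual} give
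\begin{align*}
\Psi[\Lambda_\circ]&\leq MS_{a,\gamma}(Q)+o(M),\\
\Psi[\Lambda_V]&\geq M\big(S_{a,\gamma}(Q)-a/2-\cP_\kappa(r)-C\ep\theta\big)-o(M).
\end{align*}
So for a fixed large $M$, Proposition \ref{prop:upper} yields
\begin{equation}\label{eqn:block}
\limsup_N\frac1{NM}\E\min_{\vu\in V^N}\Big\{\frac{\|\G\vu\|^2}{2NM}+c(\vu)\Big\}\leq\cP_\kappa(r)+C\sqrt\ep\log(1/\ep).
\end{equation}

It remains to return to the regression problem. Let $N=\lfloor p/M\rfloor$. For large $p$ we have $ND\geq n$, and deleting rows only lowers the minimum. Undo the rescaling of each block, at a cost of $O(\ep p)$. The $N$ noise columns now all have coefficient $\sigma\sqrt M$, so they combine into one standard Gaussian column with coefficient $\sigma\sqrt{NM}$. By (A2), if $M$ was taken large, a permutation of $\bb$ lies within $\ep\sqrt p$ of $N$ copies of $\mathbf B$ padded with zeros.

Hence, with probability tending to one, concatenating the optimal blocks gives a pair $(\vb,I)$ in dimension $p$ with error $r+O(\ep)$, with $|I|\leq(\kappa+2\ep)p$, and with
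$$\tfrac12\|\y-\X\vb\|^2+c(\vb,I)\leq p\big(\cP_\kappa(r)+C\sqrt\ep\log(1/\ep)\big).$$
Note that $R_k(\vb)=\min_{|I|\leq k}c(\vb,I)$. If $|I|>k$ and $\kappa>0$, set the $|I|-k$ smallest entries indexed by $I$ to zero and remove them from $I$. This does not raise $c$, and it moves $\vb$ by $O(\sqrt{\ep p})$. If $\kappa=0$ and $g(b)=\lambda|b|$, replace $I$ by the empty set, at a cost of at most $\lambda\sqrt{2\ep p}\,\|\vb\|$. In either case,
$$Z_p(r,C\sqrt\ep)\leq\cP_\kappa(r)+C\sqrt\ep\log(1/\ep)$$
with probability tending to one. Letting $\ep\downarrow0$ proves the second claim of (a).

\subsection*{Part (b)}

\begin{lemma}\label{lem:coercive}
Under \eqref{eqn:coercive}, for every $K$ there is $r_0$ such that, with probability tending to one, every $\vb$ with $\cL(\vb)\leq Kp$ has error at most $r_0$. If $\rho(b)\to\infty$ as $|b|\to\infty$, this holds for all $k$ simultaneously.
\end{lemma}

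\begin{proof}
Each case of \eqref{eqn:coercive} provides $L$ and $\kappa'\leq1$ with $\kappa'<\delta$ such that $R_k(\vb)\leq Kp$ allows at most $\kappa'p$ entries above $L$ in magnitude. So $\vb=\vu+\tilde\vu$, where $\vu$ is $\kappa'p$-sparse and $\|\tilde\vu\|\leq L\sqrt p$. With probability tending to one, $\|\X\|_{\rm op}\leq C$ and $\|\y\|\leq C\sqrt p$. Then $\cL(\vb)\leq Kp$ implies $\|\X\vu\|=O(\sqrt p)$.

The $\kappa'p$-sparse unit vectors have an $s$-net of size at most $2^p(3/s)^{\kappa'p}$. Each point $\w$ of the net satisfies $\PP(\|\X\w\|\leq2Cs)\leq(C's)^n$. Since $\kappa'<\delta$, a union bound with $s$ small shows that $\|\X\vu\|\geq Cs\|\vu\|$ for all $\kappa'p$-sparse $\vu$, with probability tending to one. Thus $\|\vb\|=O(\sqrt p)$.
\end{proof}

Choose $K$ with $\cL(\mathbf0)\leq(K-1)p$ with probability tending to one, and take $r_0$ from the lemma. By part (a), $\cP_\kappa(\E B^2)\leq K-1$ and $\cP_\kappa(r)\geq K$ for $r>r_0$. The function $\cP_\kappa$ is a supremum of continuous functions, so it is lower semicontinuous. It therefore attains a finite minimum in $[0,r_0]$. Part (a) also gives $\inf\cL/p\leq\min\cP_\kappa+o_\PP(1)$.

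Now let $F\subseteq[0,r_0]$ be closed and let $t<\min_F\cP_\kappa$. Cover $F$ by finitely many of the intervals supplied by the first claim of (a). With probability tending to one, every $\vb$ with error in $F$ then has $\cL(\vb)>tp$. Taking $F=[0,r_0]$ gives the limit of the optimal value. Taking $F$ to be the points of $[0,r_0]$ at distance at least $\ep$ from the minimizers of $\cP_\kappa$ gives the claim about $\widehat\vb$. \qed

\end{document}
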